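# A Three-Point Counterexample to Theorems of Cox and Fine

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern showed that Cox's axioms do not force a belief function on a finite domain to be a rescaled probability, even if belief is additive and the conjunction rule is smooth, commutative, and strictly increasing on positive arguments. His proof uses twelve points and a long case analysis. This paper gives a short proof of the same theorem with three points, the fewest possible under its hypotheses. The example also refutes Fine's representation theorem for comparative conditional probability.

## 1. Introduction

Cox (1946) argued that any reasonable calculus of belief is probability in disguise. Let Bel assign a real number $\mathrm{Bel}(V|U)$, the belief in $V$ given $U$, to all subsets $V$ and $U\neq\emptyset$ of a domain $W$. Write $\mathrm{Bel}(V)$ for $\mathrm{Bel}(V|W)$ and $\overline V$ for $W\setminus V$. Cox asks for functions $S$ and $F$ with

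**A1.** $\mathrm{Bel}(\overline V|U)=S(\mathrm{Bel}(V|U))$,

**A2.** $\mathrm{Bel}(V\cap V'|U)=F(\mathrm{Bel}(V'|V\cap U),\mathrm{Bel}(V|U))$ if $V\cap U\ne\emptyset$.

Some later treatments, such as that of Aczél (1966), also ask for a function $G$ with

**A3.** $\mathrm{Bel}(V\cup V'|U)=G(\mathrm{Bel}(V|U),\mathrm{Bel}(V'|U))$ if $V\cap V'=\emptyset$.

The intended conclusion is that, if these functions are regular enough, a one-to-one change of scale $g$ turns Bel into a probability. In particular, $g$ should satisfy

$$g(\mathrm{Bel}(V|U))\,g(\mathrm{Bel}(U))=g(\mathrm{Bel}(V\cap U))\quad\text{if }U\neq\emptyset.\tag{1}$$

Dubois and Prade (1990) showed that this can fail with $F=\min$, which is neither smooth nor strictly increasing. Paris (1994) pointed out gaps in the usual argument and gave a rigorous proof, using a density assumption that makes $W$ infinite. Halpern (1999a, Theorem 3.1) then proved that smoothness, commutativity, and strict monotonicity of $F$ do not suffice in finite domains, even with $S(x)=1-x$ and $G(x,y)=x+y$. As Snow (1998) observed and Halpern (1999b) acknowledged, Cox's own paper additionally assumes that $F$ is associative everywhere. Here "Cox's theorem" means the version without that assumption.

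I give a simpler proof of Halpern's theorem, with all of its conditions on $S$, $F$, and $G$. His is the only earlier proof that I know. I take from it the plan of making certain conditional beliefs coincide, so that (1) becomes contradictory. The example and its verification are new. The function $F$ has the form $xy-h(x)h(y)$, which is borrowed from the theory of copulas (Farlie, 1960; Rodríguez-Lallena & Úbeda-Flores, 2004). No result from any of these papers is used.

Section 2 explains where the simplification comes from. Section 3 contains the entire proof. Section 4 treats Fine's theorem, and Section 5 shows that two points are not enough.

## 2. Why Three Points Are Enough

Halpern builds a failure of associativity from four blocks of three points, with weights ranging from $2$ to $14\times10^{18}$, and then perturbs one block. The hard part is to show that some $F$ satisfies A2. He reads the values of $F$ off the belief function, so he must prove that no two instances of A2 conflict with each other, with monotonicity, or with commutativity. This takes an appendix of arithmetic and further checks over all pairs at which $F$ is prescribed. The resulting partial function must then be extended smoothly.

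On three points, A2 amounts to six equations and the boundary conditions on $F$. There is one equation for each chain $\{i\}\subset\{i,j\}\subset W$. In the example below, all six are instances of one linear identity, because $F$ is affine on the relevant square. Since $F$ is given by a formula, instances of A2 never have to be compared. Four of the six equations already rule out $g$, by forcing $u^2v=uv^2$ for two values $u,v$ of $g$ that ought to be distinct and nonzero.

## 3. The Counterexample to Cox's Theorem

**Theorem 3.1:** *There are a three-point domain $W$, a function $\mathrm{Bel}_0$ on $W$ with values in $[0,1]$, and a function $F:[0,1]^2\to[0,1]$ with the following properties.*

- *A1 and A3 hold with $S(x)=1-x$ and $G(x,y)=x+y$, and A2 holds with $F$.*
- *$F$ is infinitely differentiable and commutative. In each argument it is nondecreasing on $[0,1]^2$ and strictly increasing on $(0,1]^2$. It satisfies $F(x,0)=F(0,x)=0$ and $F(x,1)=F(1,x)=x$.*
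- *No one-to-one function $g:[0,1]\to\mathbb R$ satisfies (1) for $\mathrm{Bel}_0$.*

Let $W=\{3,4,5\}$. For each nonempty $U\subseteq W$, let $\mathrm{Bel}_0(\cdot|U)$ be the probability measure concentrated on $U$ with point masses

$$\mathrm{Bel}_0(i|W)=\frac{i}{12},\qquad \mathrm{Bel}_0(i|\{i,j\})=\frac{6+i-j}{12}\quad(i\ne j),\qquad \mathrm{Bel}_0(i|\{i\})=1.$$

In each case the masses are positive and sum to 1. Hence $\mathrm{Bel}_0$ takes values in $[0,1]$, and A1 and A3 hold with the required $S$ and $G$. It remains to exclude $g$ and to construct $F$.

**Lemma 3.2:** *No one-to-one function $g:[0,1]\to\mathbb R$ satisfies (1) for $\mathrm{Bel}_0$.*

**Proof:** Suppose that $g$ satisfies (1), and write $g_n=g(n/12)$. Taking $V=\{i\}$ and $U=\{i,j\}$ gives $g_{6+i-j}\,g_{i+j}=g_i$. For $U=\{3,4\}$ and $U=\{3,5\}$, these equations are

$$g_5g_7=g_3,\qquad g_7g_7=g_4,\qquad g_4g_8=g_3,\qquad g_8g_8=g_5.\tag{2}$$

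Therefore $g_8^2g_7=g_3=g_7^2g_8$. If $g_7=0$, then $g_4=g_7$. If $g_8=0$, then $g_5=g_8$. Otherwise, cancelling gives $g_7=g_8$. In no case is $g$ one-to-one. $\square$

**Lemma 3.3:** *There is a function $F:[0,1]^2\to[0,1]$ with the properties in the second item of Theorem 3.1 such that*

$$F(x,y)=\frac{x+y}{2}-\frac14\qquad\text{for }x,y\in[1/3,3/4].\tag{3}$$

**Proof:** We first find an infinitely differentiable function $h$ such that

(a) $h(0)=h(1)=0$, and $h(x)=x-\frac12$ on $[1/3,3/4]$;

(b) $|h'(x)|\le \frac43$ and $|h(x)|\le \frac23x$ on $[0,1]$.

It is obtained by rounding off the two corners of the continuous function

$$k(x)=\begin{cases}-\frac23x & \text{if } x\le \frac3{10},\\[2pt] x-\frac12 & \text{if }\frac3{10}\le x\le \frac{11}{14},\\[2pt] \frac43(1-x) & \text{if }x\ge \frac{11}{14}.\end{cases}$$

This function satisfies (a), has slopes at most $\frac43$ in absolute value, and has $|k(x)|\le\frac23x$ on $[0,1]$. Put $h(x)=\int k(x-t)\rho(t)\,dt$, where $\rho$ is an even, infinitely differentiable probability density supported in $[-0.01,0.01]$. Then $h$ is infinitely differentiable and $|h'|\le\frac43$. Since $\rho$ is even, $h=k$ except within $0.01$ of a corner, and there $|h(x)|\le\int\frac23(x-t)\rho(t)\,dt=\frac23x$. So (a) and (b) hold.

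Now define

$$F(x,y)=xy-h(x)h(y).$$

This function is infinitely differentiable and commutative. Property (a) gives (3), as well as $F(x,0)=0$ and $F(x,1)=x$. Property (b) gives

$$\frac{\partial F}{\partial x}(x,y)=y-h'(x)h(y)\ \ge\ y-\frac43\cdot\frac23\,y=\frac y9 .$$

By commutativity, both monotonicity claims follow. Monotonicity and the boundary values show that $F$ takes values in $[0,1]$. $\square$

**Lemma 3.4:** *$\mathrm{Bel}_0$ satisfies A2 with this $F$.*

**Proof:** Put $B=V\cap U\neq\emptyset$ and $A=V'\cap B$. Since $\mathrm{Bel}_0(X|Y)=\mathrm{Bel}_0(X\cap Y|Y)$, we must show that

$$\mathrm{Bel}_0(A|U)=F(\mathrm{Bel}_0(A|B),\mathrm{Bel}_0(B|U)).$$

If $A=\emptyset$, $A=B$, or $B=U$, this is an instance of $F(0,y)=0$, $F(1,y)=y$, or $F(x,1)=x$, respectively. Otherwise $\emptyset\subsetneq A\subsetneq B\subsetneq U$, so $A=\{i\}$, $B=\{i,j\}$, and $U=W$. Both $6+i-j$ and $i+j$ lie in $[4,9]$, so (3) applies and gives

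$$F\Big(\frac{6+i-j}{12},\frac{i+j}{12}\Big)=\frac{6+2i}{24}-\frac14=\frac i{12}=\mathrm{Bel}_0(i|W).\qquad\square$$

Together, the three lemmas prove Theorem 3.1.

## 4. The Counterexample to Fine's Theorem

Fine (1973) replaces numerical beliefs by a relation $\succeq$ on the objects $V|U$. I follow the account of his axioms in Halpern (1999a, Section 4). Axioms QCC1 and QCC2 make $\succeq$ total and transitive. QCC5 is a countability condition that is automatic in finite domains. The remaining axiom is

**QCC7.** Let $\alpha$, $\beta$, $\gamma$ be the objects $V_3|V_2\cap V_1$, $V_2|V_1$, $V_3\cap V_2|V_1$, and form $\alpha',\beta',\gamma'$ in the same way from $U_1,U_2,U_3$.

(a) If $\alpha\succeq\alpha'$ and $\beta\succeq\beta'$, then $\gamma\succeq\gamma'$.

(b) If $\alpha\succeq\beta'$ and $\beta\succeq\alpha'$, then $\gamma\succeq\gamma'$.

(c) If $\alpha\succ\alpha'$, $\beta\succeq\beta'$, and $\beta\succ\emptyset|W$, then $\gamma\succ\gamma'$.

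A real-valued function $P$ *agrees* with $\succeq$ if $P(\alpha)\ge P(\alpha')$ exactly when $\alpha\succeq\alpha'$. Fine (1973, Chapter II, Theorem 8) claims, among other things, that the four axioms yield an agreeing $P$ that satisfies A2 with a function $H$ that is commutative, associative, and strictly increasing in its first argument whenever the second exceeds $P(\emptyset|W)$.

**Theorem 4.1:** *On a three-point domain there is an ordering satisfying QCC1, QCC2, QCC5, and QCC7 for which no such $P$ and $H$ exist.*

**Proof:** Order the objects by their $\mathrm{Bel}_0$-values. Only QCC7 needs checking. It follows from A2, because $F$ is nondecreasing, commutative, and strictly increasing in $x$ for $y>0$.

An agreeing $P$ equals $g\circ\mathrm{Bel}_0$ for some strictly increasing $g$ on the range of $\mathrm{Bel}_0$. Suppose that $H$ exists. By A2, the equations (2) hold with $H$ in place of multiplication. Put $m=H(g_8,g_7)$. Associativity and commutativity give $H(g_8,m)=g_3=H(g_7,m)$. But $m>H(g_7,g_7)=g_4>P(\emptyset|W)$, so $H(g_8,m)>H(g_7,m)$, a contradiction. $\square$

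Fine requires the conditioning events to form a family of nonempty sets closed under intersection. The proof conditions only on sets containing the point 3, and these sets form such a family, so no modification of the example is needed.

Halpern's Theorem 4.1 excludes every associative $H$, whether or not it is commutative or monotone. If conditioning on all nonempty sets is allowed, this follows by adding two blocks. Let $W_1=\{3,4,5\}$ and $B_1=\mathrm{Bel}_0$. Take further disjoint three-point sets $W_2,W_3$, and put

$$(x_2,y_2)=(4/12,9/12),\qquad(x_3,y_3)=(7/12,5/12).$$

For $r=2,3$, define $B_r(V|U)$ on $W_r$ to be 0 if $V\cap U=\emptyset$ and 1 if $U\subseteq V$. Otherwise let it be $x_r$, $y_r$, or $F(x_r,y_r)$ according as $(|V\cap U|,|U|)$ is $(1,2)$, $(2,3)$, or $(1,3)$. The reduction in Lemma 3.4 shows that $B_r$ satisfies A2 with $F$.

Combine the blocks by the standard lexicographic rule: set $\mathrm{Bel}_1(V|U)=B_r(V\cap W_r|U\cap W_r)$, where $W_r$ is the first block that meets $U$. If $V\cap U$ meets $W_r$, then A2 is inherited from $B_r$. If not, both sides of A2 are 0. So the ordering induced by $\mathrm{Bel}_1$ satisfies the four axioms, as before. Yet if $g\circ\mathrm{Bel}_1$ agrees with this ordering and satisfies A2 with $H$, then

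$$H(H(g_7,g_7),g_9)=H(g_4,g_9)=g(7/24)\ne g(1/4)=H(g_7,g_5)=H(g_7,H(g_7,g_9)).$$

Unlike $\mathrm{Bel}_0$ and Halpern's example, $\mathrm{Bel}_1$ is not additive and gives some nonempty events belief 0.

## 5. Discussion

The domain in Theorem 3.1 cannot be made smaller. Suppose that $|W|\le2$ and that a $[0,1]$-valued Bel satisfies the first two items of the theorem. Then $\mathrm{Bel}(\emptyset)=0$ and $\mathrm{Bel}(W)=1$. Given $V$ and $U\ne\emptyset$, put $x=\mathrm{Bel}(V|U)$ and $y=\mathrm{Bel}(U)$, so that $\mathrm{Bel}(V\cap U)=F(x,y)$. If $0<y<1$, then $U$ is a singleton, so $F(x,y)$ is $0$ or $y$, and strict monotonicity forces $x\in\{0,1\}$. Thus one of $x,y$ is always 0 or 1. Hence $F(x,y)=xy$, and (1) holds with $g$ the identity.

None of this affects the versions of Cox's theorem that assume density (Paris, 1994) or that allow the domain to be refined (Arnborg & Sjödin, 2000). It shows that some assumption beyond those of Theorem 3.1 is needed as soon as there are three possibilities.
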